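# The Communication Cost of Federated Differentially Private Averaging without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Masks exchanged along a sparse random graph let $n$ users average private scalars with the error of a trusted curator, even when most of them collude, and without any computational assumption. In dimension $d$ this costs about $d$ bits per user, whereas a curator needs only about $n\varepsilon^2$. We prove that the loss is unavoidable. Without an honest majority, every protocol that matches the curator's error exchanges $\tilde\Omega(d)$ secret bits per user, provided that this error is polynomially small. The bound allows any number of rounds, hidden traffic and unlimited public communication. More generally, we show that the penalties for compression and for privacy multiply, while for a curator they add. We also determine the optimal trade-off for histograms, and prove that shuffling $n$ messages takes $\Omega(n)$ bits per user. Shuffling and histograms over $n$ bins have polylogarithmic cost once the honest fraction exceeds one half, so their cost jumps exponentially at that threshold.

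## 1 Introduction

Federated learning trains a model on data that stays on the devices of many users. Its basic step is the average of one vector per user. This step must protect each user, which is formalized by differential privacy (DP) [1]. It must also use little bandwidth, since the dimension $d$ often exceeds the number $n$ of users by orders of magnitude.

A trusted curator can meet both demands. For unit vectors, the best mean squared error under $(\varepsilon,\delta)$-DP is, up to logarithmic factors and when it is below one,
$$\alpha^*=\frac{d}{n^2\varepsilon^2}.$$
Chen, Song, Özgür and Kairouz [2] showed that about $n\varepsilon^2$ bits per user suffice to reach it. Each user reports a few coordinates, and the secrecy of their positions amplifies privacy enough to pay for the compression.

Sabater, Bellet and Ramon [3] removed the curator. In their protocol GOPA, users exchange canceling noise with $O(\log n)$ random neighbors and each adds a little independent noise. The error is of the same order as the curator's. Given secure channels, privacy is unconditional and needs only a constant fraction $\rho$ of honest users. However, GOPA masks every coordinate, so its cost is linear in $d$.

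We ask whether any protocol can combine the trust model of GOPA with the bandwidth of a curator. The answer is no when $\rho\le 1/2$. We make four contributions.

- First, we prove a lower bound for all interactive protocols. With $b$ secret bits per user, the error is at least of order $(d/b)(1/n+\alpha^*)$, as long as this quantity is below $\min\{1,\sqrt{\alpha^*}\}$. A variant of GOPA attains this up to logarithmic factors. A curator attains $d/(nb)+\alpha^*$.
- Second, for protocols in which each user posts a single message, we prove the same trade-off up to constant error. Here the users may share arbitrary correlated randomness, and nobody needs to collude.
- Third, we determine the trade-off for histograms with at most $n\varepsilon^2$ bins. For $\rho<1/2$, the optimal squared error of a count is $\tilde\Theta(n/b)$. Curator accuracy on $n$ bins thus takes $\tilde\Theta(n)$ bits per user, although an input has only $\log n$ bits.
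- Finally, we show that every unconditional implementation of a shuffler takes $\Omega(n)$ bits per user, even under a weak notion of anonymity. The linear cost of Chaum's dining cryptographers approach [4] is therefore inherent.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the protocol. Section 5 proves the lower bounds for averaging, and Section 6 those for histograms and shuffling. Section 7 compares the costs on the two sides of $\rho=1/2$, and Section 8 lists what remains open.

## 2 Notations and Setting

Each user $u\in U=\{1,\dots,n\}$ holds a vector $x_u$ in the Euclidean unit ball of $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. Logarithms are natural. Throughout, $0<\varepsilon\le1$ and $0<\delta\le 1/2$. The notation $\tilde O$ hides powers of $\Lambda=\log(nd/\varepsilon\delta)$ and constants that depend on $\rho$.

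A protocol has an arbitrary finite number of rounds. In each round, a user may post a finite string on a public *board* and send finite strings to other users over secure channels. Users have independent private coins, and public coins are posted on the board. The output $\hat X$ is a function of the board. The *error* is
$$\alpha=\sup_x\ \mathbb E\Big|\hat X-\frac1n\sum_u x_u\Big|^2 .$$

**Example 1 (Model updates).** The vector $x_u$ is a clipped gradient. The case of interest is $d\gg n\varepsilon^2$.

**Example 2 (Histograms).** User $u$ holds an item $J_u\in[d]$, and $x_u$ is the basis vector $e_{J_u}$. Then $N=\sum_u x_u$ lists the counts. The *error per count* is $\sup_x\max_j\mathbb E(n\hat X_j-N_j)^2$.

*Threat model.* A set $H$ of at least $\rho n$ users is honest. The others follow the protocol, pool their information and have unbounded computing power. Their *view* consists of the board and of their own inputs, coins and messages. They do not see who talks to whom inside $H$. As in the random graph analysis of [3], $H$ is fixed before any coin is drawn. Lower bounds against this adversary also hold against malicious or adaptive ones.

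*Privacy definition.* For two probability laws, we write $P\approx Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 1.** A protocol is $(\rho,\varepsilon,\delta)$-*private* if the following holds for every $H$ with $|H|\ge\rho n$. For any two inputs that differ at one user of $H$, the laws $P,Q$ of the view of $U\setminus H$ satisfy $P\approx Q$.

*Cost.* Let $K_u$ be the list of private messages sent or received by $u$, with their rounds and partners. Let $\ell_u$ be its length in bits under a prefix-free code, which may depend on the board. If the traffic pattern is public, $\ell_u$ can be taken to be the number of bits exchanged. Otherwise each message also pays for a header.

The protocol has *private cost* $b$ if $\frac1n\sum_u\mathbb E\ell_u\le b$ on every input. The *total cost* also counts posted bits other than public coins. Our upper bounds concern the total cost. Except in Section 5.4, our lower bounds concern the private cost. In particular, they allow free communication with an untrusted server: if the server belongs to every coalition, its traffic can be moved to the board.

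## 3 Related Work

Table 1 places our results among the closest earlier ones.

| Approach | Trust | Averaging | Histograms |
|---|---|---|---|
| Secret subsampling [2] | Trusted curator | $\tilde O(n)$ | $\tilde O(1)$ |
| One secure aggregation call [5, 6] | Ideal primitive | $\tilde\Theta(d)$ | $\tilde\Theta(n)$ |
| GOPA [3] | Any fixed $\rho>0$ | $\tilde O(d)$ | $\tilde O(n)$ |
| Committees (Section 7) | $\rho>1/2$ | $\tilde O(n)$ | $\tilde O(1)$ |
| **Best possible protocol (this work)** | $\rho<1/2$ | $\tilde\Theta(d)$ | $\tilde\Theta(n)$ |

*Table 1. Bits per user for curator accuracy, with $\varepsilon=1$ and $\delta=n^{-4}$. Averaging is in dimension $d=n^{2-\gamma}$ for a fixed $0<\gamma<1$. Histograms have $n$ bins.*

The closest lower bounds are those of Chen, Choquette-Choo, Kairouz and Suresh [5] for means, and of Chen, Özgür, Cormode and Bharadwaj [6] for histograms. Both model one call to secure aggregation. In [5] the server sees a single sum in a finite group. In [6] a set of too few messages must reveal nothing. In either case, each message must be as long as a description of the result. This property fails for general protocols. For instance, [5] requires $\Omega(d)$ bits even for a small constant error, which Theorem 1 below can reach with far fewer.

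Beimel, Nissim and Omri [7] and Chan, Shi and Song [8] prove lower bounds for scalar sums with few messages. Their coalition knows the communication pattern and surrounds its victims. The random graph of GOPA defeats this attack in our threat model.

Reducing a multiparty protocol to a two-party one by a partition is classical [9]. Damgård, Larsen and Nielsen [10] place one party between two coalitions to prove communication bounds for the secure computation of specially constructed functions. We use that configuration too. Our difficulty is that outputs are noisy and that each view is allowed to leak.

With an honest majority, random committees give scalable secure computation and anonymous broadcast [11, 12]. Without one, short messages are known to be possible under computational assumptions, through distributed point functions [13] or onion routing [14]. We are not aware of an earlier polynomial lower bound for averaging or shuffling that separates general protocols in our threat model from a curator.

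Our proofs borrow several tools. Lemma 4 is a form of the fingerprinting lemma [15] and of the van Trees inequality [16]. Lemma 3 is the Gaussian side information technique of stochastic localization [17, 18]. Lemma 9 adapts the lower bound for two-query locally decodable codes [19], in its matrix Khintchine form [20]. The term $d/(nb)$ is the usual price of limited communication [21].

## 4 Proposed Protocol

We split the coordinates into public blocks and run one copy of GOPA per block. We use uniform modular masks, as in secure aggregation [22]. The protocol is a simple combination of known ideas, and its role is to show that our lower bounds are tight.

Let $k$ be the block size, and put $L=d/k$ and $h=\rho n/(2L)$.

**Algorithm 1.**

1. Public coins choose a diagonal sign matrix $D$ and a uniform partition of $[d]$ into $L$ blocks of size $k$. They assign each user independently to a uniform block. They join two users of the same block with probability $\min\{1,C\Lambda/h\}$.
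2. The endpoints of each edge exchange a uniform mask in $\mathbb Z_M^k$.
3. User $u$ computes $WDx_u$, where $W$ is the orthogonal Hadamard matrix, and keeps the coordinates of its block. It truncates them, adds Gaussian noise and rounds to a grid. It then adds or subtracts each of its masks, with opposite signs at the two ends of an edge, and posts the result modulo $M$.
4. The posts are summed within each block, rescaled by $L/n$ and rotated back.

**Theorem 1.** *For every $\rho>0$ and $1\le k\le d$, there is a two-round $(\rho,\varepsilon,\delta)$-private protocol with total cost $\tilde O(k)$ and error*
$$\tilde O\Big(\frac dk\Big(\frac1n+\alpha^*\Big)\Big).$$
*For $k=d$ the error is $\tilde O(\alpha^*)$. For histograms with $d\le n\varepsilon^2$, the error per count is $\tilde O(n/k)$.*

The parameters and the proof are in Appendix B.1. The factor $d/k$ multiplies $\alpha^*$ because the coalition knows which block each user reports. We now show that no protocol avoids this factor.

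## 5 Lower Bounds for Averaging

### 5.1 Result and Discussion

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho\le1/2$, $\delta\le(\varepsilon/d)^2$, $n\ge1/c$ and $1\le b\le cd$. Every $(\rho,\varepsilon,\delta)$-private protocol of private cost $b$ has error*
$$\alpha\ \ge\ c\,\min\Big\{1,\ \frac{d}{nb}+\min\Big\{\frac db\,\alpha^*,\ \sqrt{\alpha^*}\Big\}\Big\}.$$

This matches Theorem 1 up to logarithmic factors whenever $b\ge d\sqrt{\alpha^*}$. It matches for every $b$ when $d\le n\varepsilon^2$, since then $\alpha^*\le1/n$. The following consequence is immediate.

**Corollary 1.** *Let $\rho,\delta,n$ be as in Theorem 2. A private protocol with error at most $\kappa\alpha^*$, where $1\le\kappa<c/\sqrt{\alpha^*}$, has a private cost $b$ with $\max\{b,1\}\ge cd/\kappa$.*

For the proof, we split the users into two halves and move one user $u$ from one half to the other. In both positions, the opposite half is an admissible coalition. We give the first half inputs with a common unknown mean $\theta$, and estimate $\theta$ from the messages that cross the cut.

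While $u$ is in the first half, accuracy forces the estimate to correlate with the input of $u$. After the move, little correlation remains. The move changes only about $b$ bits of the cut, so it changes the estimate by a short vector. Privacy then limits how strongly this short vector can correlate with the input of $u$.

### 5.2 Preliminary Concepts

For $S\subseteq U$, the *cut transcript* $\tau_S$ consists of the board and all private messages between $S$ and $U\setminus S$. Thus $\tau_S=\tau_{U\setminus S}$, and it is part of the view of either side.

**Lemma 1 (Rectangle property).** *Partition $U$ into groups, and let $\tau$ consist of the board and all messages between different groups. For each $t$, the event $\{\tau=t\}$ is an intersection of events, one per group. Each depends only on the inputs and coins of that group and on the part of $t$ that it sees. In particular, if the groups have independent inputs, then their inputs and coins remain independent given $\tau$.*

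*Proof.* By induction on rounds, $\tau=t$ holds exactly when each group, fed the incoming messages recorded in $t$, produces the outgoing messages recorded in $t$. ∎

**Lemma 2.** *If $P\approx Q$ and $\delta\le\varepsilon^2$, then for every real function $f$,*
$$|\mathbb E_Pf-\mathbb E_Qf|\le3\varepsilon\|f\|_{Q}+\sqrt\delta\,\|f\|_{P}.$$

Lemmas 2, 3, 4 and 7 are proved in Appendix A.

*The experiment.* Fix a protocol as in Theorem 2 and put
$$r=300\sqrt{\alpha+1/n}.$$
We take $c\le1/180000$. If $r>1$, then $\alpha\ge c$ and the theorem holds, so we assume $r\le1$.

Let $S$ be a set of $\lceil n/2\rceil$ users and $T=U\setminus S$. Draw the coordinates of $\theta\in[-r,r]^d$ independently with density $r^{-1}\cos^2(\pi t/2r)$. For $u\in S$, let
$$y_u=\theta+g_u,\qquad x_u=\frac{\operatorname{clip}(y_u)}{11\sqrt d}.$$
Here the $g_u\sim\mathcal N(0,I_d)$ are independent, and $\operatorname{clip}$ is the projection onto the ball of radius $11\sqrt d$. Users in $T$ have input $0$. We write $b_u=\mathbb E\ell_u$, so that $\sum_ub_u\le nb$.

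The analysis also uses side information that the protocol never sees:
$$Z=(s,\ \sqrt s\,\theta+G).$$
Here $s$ is uniform on $[0,r^{-2}]$ and $G\sim\mathcal N(0,I_d)$, independently of everything else. Given $Z$, a few extra bits cannot move a posterior mean very far.

**Lemma 3.** *Let $(\theta,V')$ be independent of $(s,G)$, and let $V$ be a function of $V'$. Then*

(a) $\big\|\mathbb E[\theta\mid V',Z]-\mathbb E[\theta\mid V,Z]\big\|^2\le2r^2\,I(\theta;V'\mid V)$;

(b) $\mathbb E\,\|\operatorname{Cov}(\theta\mid V',Z)\|_F^2\le r^4d$, *where $\|\cdot\|_F$ is the Frobenius norm.*

The next lemma says that accuracy forces correlation with the individual inputs.

**Lemma 4.** *The estimate $\hat\theta=11\sqrt d\,n\hat X/|S|$ satisfies $\|\hat\theta-\theta\|\le r\sqrt d/10$. Moreover, every function $\Psi$ of the messages and $Z$ with $\|\Psi-\theta\|\le r\sqrt d/10$ satisfies*
$$\sum_{u\in S}\mathbb E\langle g_u,\Psi\rangle\ge d/2.$$

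### 5.3 Moving One User across the Cut

Fix $u\in S$. Both $S$ and $T\cup\{u\}$ contain $u$ and have at least $n/2$ members. Hence both $\tau_S$ and $\tau_{S\setminus u}$ are $(\varepsilon,\delta)$-DP with respect to $x_u$. This is the only use of the assumption $\rho\le1/2$.

Let $R_u$ consist of the board and the messages between $S\setminus u$ and $T$. Each of the two cut transcripts contains $R_u$ and is determined by $(R_u,K_u)$. Define
$$B=\mathbb E[\theta\mid\tau_S,Z],\qquad A_u=\mathbb E[\theta\mid\tau_{S\setminus u},Z],\qquad C_u=\mathbb E[\theta\mid R_u,Z].$$
The entropy of $K_u$ given $R_u$ is at most $b_u$. Lemma 3(a) therefore gives
$$\|B-C_u\|\le r\sqrt{2b_u},\qquad\|A_u-C_u\|\le r\sqrt{2b_u}.\tag{1}$$

**Lemma 5.** *Let $\tau$ be a transcript that is $(\varepsilon,\delta)$-DP with respect to $x_u$. If $V$ is a function of $(\tau,Z)$ with $|V|\le2r\sqrt d$, then*
$$|\mathbb E\langle g_u,V\rangle|\le3\varepsilon\|V\|+2\varepsilon r.$$

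*Proof.* Let $P$ be the law of $(g_u,V)$. Let $Q$ be its law when the input of $u$ is built from an independent copy of $g_u$. Conditioning on $\theta$, $Z$ and all the Gaussian vectors shows that $P\approx Q$.

Under $Q$, the vectors $g_u$ and $V$ are independent and have their original marginals. So $f=\langle g_u,V\rangle$ has $\mathbb E_Qf=0$ and $\|f\|_Q=\|V\|$. Also $\|f\|_P\le2rd$. Apply Lemma 2 with $\sqrt\delta\le\varepsilon/d$. ∎

It remains to bound the correlation of $g_u$ with $A_u$. It need not vanish. From across the cut, $u$ still holds information on $\theta$ and can influence what the users of $S\setminus u$ reveal. The next lemma shows that this effect is of second order in $r$.

**Lemma 6.** $\ \mathbb E\langle g_u,A_u\rangle\le9\varepsilon r^2\sqrt d+11\varepsilon r$.

*Proof.* Write $\tau=(\tau_{S\setminus u},Z)$ and $y=y_u$. View $A=A_u$ as a function of $\tau$, set to $0$ where it is undefined. Let $P$ be the law of $(\theta,\tau,y)$. Let $P_0$ be its law when $u$ runs the protocol on input $0$, while $y$ is still $\theta+g_u$. Privacy gives $P\approx P_0$.

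*Step 1: removing $\theta$.* Let $\varphi$ be the standard Gaussian density. By Lemma 1, the densities of $P$ and $P_0$ have the form
$$w_\tau(\theta)\,\varphi(y-\theta)\,\beta_\tau(y)\qquad\text{and}\qquad w_\tau(\theta)\,\varphi(y-\theta)\,\beta_\tau(0).$$
The conditional law of $\theta$ given $(\tau,y)$ is thus the same under both. Let $a$ be its mean and $\Sigma$ its covariance, and put $v=a-A$. Define
$$q(\tau,y)=\mathbb E[\langle y-\theta,A-\theta\rangle\mid\tau,y]=\langle a-y,v\rangle+\operatorname{tr}\Sigma .$$
Then $\mathbb E_Pq=\mathbb E\langle g_u,A_u\rangle$, and $\|q\|_P\le2rd$ by Jensen's inequality. Under $P_0$, the vector $g_u$ is independent of $(\theta,\tau)$, so $\mathbb E_{P_0}q=0$.

*Step 2: the second moment of $q$ under $P_0$.* Fix $\tau$. Under $P_0$, the vector $y$ has density $p\propto w_\tau*\varphi$. Differentiation in $y$ gives
$$\nabla\log p=a-y,\qquad\nabla v=\Sigma,\qquad\nabla^2\log p=\Sigma-I.$$
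Hence $q=\operatorname{div}(pv)/p$. We integrate by parts twice, summing over repeated indices:
$$
\begin{aligned}
\int q^2p=-\int p\,v_j\,\partial_jq
&=-\int p\,v^\top(\nabla^2\log p)\,v-\int v_j\,\partial_i(p\,\partial_jv_i)\\
&=\int p\,\big(v^\top(I-\Sigma)v+\operatorname{tr}\Sigma^2\big).
\end{aligned}
$$
There are no boundary terms, because $v$ and its derivatives are bounded and $p$ has Gaussian tails. With $f=|v|^2+\|\Sigma\|_F^2$, we obtain $\mathbb E_{P_0}q^2\le\mathbb E_{P_0}f$.

*Step 3: bounding $f$.* Regard $\tau_{S\setminus u}$ as the transcript of a two-party protocol. The first party holds $Y_1$, made of $\theta$ and the inputs and coins of $S\setminus u$. The second holds $Y_2$, made of $y$ and the coins of $T\cup\{u\}$.

Interaction cannot increase their conditional mutual information [23]. Indeed, if a message $m$ is a function of $Y_1$ and the past, then
$$I(Y_1;Y_2\mid\text{past},m)\le I(Y_1,m;Y_2\mid\text{past})=I(Y_1;Y_2\mid\text{past}),$$
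and the same holds for messages of the second party. Under $P$, it follows that
$$I(\theta;y\mid\tau_{S\setminus u})\le I(Y_1;Y_2)=I(\theta;y)\le r^2d/2 .$$
Both parts of Lemma 3, with $V=\tau_{S\setminus u}$ and $V'=(V,y)$, now give $\mathbb E_Pf\le2r^4d$. Moreover $0\le f\le4r^2d+r^4d^2\le5r^2d^2$. Since $P\approx P_0$,
$$\mathbb E_{P_0}f\le e\cdot2r^4d+5\delta r^2d^2\le6r^4d+5r^2 .$$
Thus $\|q\|_{P_0}\le3(r^2\sqrt d+r)$. Lemma 2 gives $\mathbb E_Pq\le9\varepsilon(r^2\sqrt d+r)+2\varepsilon r$. ∎

We also need the usual price of limited communication, in a form that tolerates an unlimited board.

**Lemma 7.** $\ r^2\ge d/(nb)$.

*Proof of Theorem 2.* Write $B=(B-C_u)-(A_u-C_u)+A_u$. The first difference is a function of $(\tau_S,Z)$, and the second is a function of $(\tau_{S\setminus u},Z)$. By (1) and Lemmas 5 and 6,
$$\mathbb E\langle g_u,B\rangle\le\varepsilon r\big(6\sqrt{2b_u}+15+9r\sqrt d\big).$$
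The posterior mean $B$ is at least as accurate as $\hat\theta$, so Lemma 4 applies to it. Summing over $u\in S$ and using $\sum_u\sqrt{b_u}\le n\sqrt b$ gives
$$d/2\le n\varepsilon r\big(24\sqrt b+9r\sqrt d\big).$$
One of the two terms on the right is at least $d/4$. Therefore
$$r^2\ge\min\Big\{\frac{1}{96^2}\cdot\frac db\,\alpha^*,\ \frac{\sqrt{\alpha^*}}{36}\Big\}.\tag{2}$$
Lemma 7 and $b\le cd$ give $r^2\ge180000/n$, which means that $\alpha\ge1/n$. Hence $\alpha\ge r^2/180000$. The theorem follows from (2) and Lemma 7, after decreasing $c$. ∎

### 5.4 Protocols with a Single Post

The term $\sqrt{\alpha^*}$ in Theorem 2 comes only from Lemma 6, that is, from interaction. It disappears in the following model, which covers GOPA and one call to secure aggregation.

A dealer draws arbitrarily correlated strings $\omega=(\omega_0,\dots,\omega_n)$, independently of the inputs. It posts $\omega_0$ and gives $\omega_u$ to user $u$, at no cost. Each user then posts one message $m_u$, a function of $(x_u,\omega_u)$. We only require the board to be $(\varepsilon,\delta)$-DP.

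**Theorem 3.** *Let $\delta,n,b$ be as in Theorem 2. If the posts $m_u$ are prefix-free and have average expected length at most $b$, then*
$$\alpha\ge c\,\min\Big\{1,\ \frac db\Big(\frac1n+\alpha^*\Big)\Big\}.$$

By Theorem 1, this is tight up to logarithmic factors for all $b\le cd$. Free masks, however they are correlated, therefore do not shorten the upload.

*Proof.* Use the same experiment, with $b_u$ the expected length of $m_u$. Let $B$ be the posterior mean of $\theta$ given the board and $Z$. Let $C_u$ be the same with $m_u$ deleted from the board. Then $C_u$ is independent of $g_u$, and $\|B-C_u\|\le r\sqrt{2b_u}$ by Lemma 3(a). Lemmas 4 and 5 give $d/2\le7n\varepsilon r\sqrt b$.

The proof of Lemma 7 applies with $\omega$ in place of the board and $m_u$ in place of $K_u$. Indeed, $g_u$ is independent of $(\omega,\theta)$, and the $g_u$ remain independent given $\omega$, $\theta$ and the posts. We conclude as for Theorem 2. ∎

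## 6 Lower Bounds for Histograms and Shuffling

A histogram input has only $\log_2d$ bits, so counting bits gives nothing. We instead show that an accurate protocol splits the input of a typical user into two additive shares, one for each side of a cut. We then show that private additive shares of a basis vector are long.

### 6.1 Abstract Result

We say that $V$ *$\lambda$-hides* $J$ if, for every event $E$,
$$P_{J,V}(E)\le\lambda\,(P_J\times P_V)(E)+1/50.$$
In that case every function of $V$ also $\lambda$-hides $J$.

For $\rho\le1/2$, let $w$ be the number of integers in $[\rho n,\ n+1-\rho n]$. Note that $w\ge\max\{1,(1-2\rho)n\}$.

**Theorem 4.** *Let the items $J_u$ be independent and uniform on $[k]$, with histogram $N\in\mathbb R^k$. Consider a protocol of private cost $b$ in which $\tau_H$ $\lambda$-hides $J_u$ whenever $u\in H$ and $|H|\ge\rho n$. If $k>24\lambda^2(75b+1)$, then every function $\hat N$ of the board satisfies*
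$$\mathbb E|\hat N-N|^2>w/75.$$

Order the users as $u_1,\dots,u_n$ and put $S_i=\{u_1,\dots,u_i\}$. Let $N_i$ be the histogram of $S_i$, and let $F_i=\mathbb E[N_i\mid\tau_{S_i}]$. Our first lemma says that, as in GOPA, the total error is a sum of contributions from single users.

**Lemma 8.** $\ \sum_{i=1}^n\mathbb E|F_i-F_{i-1}-x_{u_i}|^2=\mathbb E|N-F_n|^2\le\mathbb E|\hat N-N|^2$.

*Proof.* We have
$$N_i-F_i=(N_{i-1}-F_{i-1})+(x_{u_i}-F_i+F_{i-1}).$$
The second term is a function of the view of $U\setminus S_{i-1}$. By Lemma 1, the first term has mean zero given that view. The two terms are therefore orthogonal, and the equality follows by induction. The inequality holds because $F_n$ is the posterior mean of $N$ given the board. ∎

**Lemma 9.** *Let $J$ be uniform on $[k]$. Let $R$ and $K$ be discrete, where $K$ has, given $R$, a prefix-free code of overall expected length at most $b'$. Let $A,B\in\mathbb R^k$ be functions of $(R,K)$ with $\mathbb E|B-A-e_J|^2\le1/25$. If each of $(R,A)$ and $(R,B)$ $\lambda$-hides $J$, then $k\le24\lambda^2(25b'+1)$.*

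*Proof.* Suppose that $V$ $\lambda$-hides $J$, and let $E=\{(j,v):P(j\mid v)>2\lambda/k\}$. Then $P_{J,V}(E)\le P_{J,V}(E)/2+1/50$, so $P_{J,V}(E)\le1/25$.

Let $\mathcal G$ be the event that $K$ has length at most $m=25b'$ and that both $P(J\mid R,A)$ and $P(J\mid R,B)$ are at most $2\lambda/k$. Then $P(\mathcal G)\ge22/25$.

Let $z\in\{\pm1\}^k$ be uniform and independent of everything else. We bound
$$\Gamma=\mathbb E\big[\mathbf 1_{\mathcal G}\,z_J\sin\langle z,B-A\rangle\big]$$
in two ways. Since $z_J\sin z_J=\sin1$ and the sine is $1$-Lipschitz,
$$\Gamma\ge\tfrac{22}{25}\sin1-\mathbb E|\langle z,B-A-e_J\rangle|\ge\tfrac{22}{25}\sin1-\tfrac15>\tfrac12.$$

For the upper bound, condition on $R$, and let $p_A,p_B$ be the conditional laws of $A,B$. For $j\in[k]$ define the matrix
$$M_j(s,t)=\frac{P(A=s,\,B=t,\,J=j,\,\mathcal G\mid R)}{\sqrt{p_A(s)\,p_B(t)}}.$$
We keep only the values $s,t$ that occur on $\mathcal G$, so there are at most $2^m$ rows and $2^m$ columns. By the definition of $\mathcal G$, the numerators in row $s$ sum to at most $(2\lambda/k)p_A(s)$. Those in column $t$ sum to at most $(2\lambda/k)p_B(t)$. The Cauchy–Schwarz inequality then gives $\|M_j\|_{\rm op}\le2\lambda/k$.

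For fixed $R$ and $z$, the expectation that defines $\Gamma$ is the imaginary part of $\phi^\top(\sum_jz_jM_j)\psi$, where
$$\phi(s)=\sqrt{p_A(s)}\,e^{-i\langle z,s\rangle},\qquad\psi(t)=\sqrt{p_B(t)}\,e^{i\langle z,t\rangle}.$$
Both vectors have norm at most one. The matrix Khintchine inequality [24, Theorem 4.1.1] implies, for $d_1\times d_2$ matrices, that
$$\mathbb E_z\Big\|\sum_jz_jM_j\Big\|_{\rm op}\le\Big(2\log(d_1+d_2)\sum_j\|M_j\|_{\rm op}^2\Big)^{1/2}.$$
Hence $\Gamma\le2\lambda\sqrt{2(m+1)\log 2/k}$. Comparing the two bounds gives $k\le32\log2\cdot\lambda^2(m+1)\le24\lambda^2(m+1)$. ∎

*Proof of Theorem 4.* Suppose that $\mathbb E|\hat N-N|^2\le w/75$. Place the $w$ users with the smallest $\mathbb E\ell_u$ at the positions $i\in[\rho n,n+1-\rho n]$. Over these positions, the average of $\mathbb E\ell_{u_i}$ is at most $b$. By Lemma 8, the average of $\mathbb E|F_i-F_{i-1}-x_{u_i}|^2$ is at most $1/75$. By Markov's inequality, some position $i$ has both quantities within three times these bounds.

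Let $u=u_i$, and let $R$ consist of the board and the messages between $S_{i-1}$ and $U\setminus S_i$. Then $A=F_{i-1}$ and $B=F_i$ are functions of $(R,K_u)$. The pair $(R,A)$ is a function of $\tau_{U\setminus S_{i-1}}$, and $(R,B)$ is a function of $\tau_{S_i}$. Both $U\setminus S_{i-1}$ and $S_i$ contain $u$ and have at least $\rho n$ members, so both pairs $\lambda$-hide $J_u$. Lemma 9 with $b'=3b$ contradicts the assumption on $k$. ∎

### 6.2 Histograms

**Theorem 5.** *There is an absolute constant $c>0$ such that, for $\rho<1/2$, $\delta\le1/50$ and $1\le b\le cd$, every $(\rho,\varepsilon,\delta)$-private histogram protocol of private cost $b$ has error per count at least $c(1-2\rho)\,n/b$.*

For $d\le n\varepsilon^2$, this matches Theorem 1 up to logarithmic factors. Take $\varepsilon=1$ and $d=n$. As $b$ grows from $1$ to order $n$, the optimal error $\tilde\Theta(n/b)$ moves from that of local DP to that of the curator.

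*Proof.* Draw the items uniformly from the first $k=\lceil2000e^2b\rceil$ bins, which is possible if $c$ is small. Averaging the privacy inequality over the other items and over a replacement for $J_u$ shows that $\tau_H$ $e$-hides $J_u$. By Theorem 4, the squared errors of these $k$ counts sum to more than $(1-2\rho)n/75$ in expectation. Divide by $k$. ∎

### 6.3 Shuffling

A *shuffling protocol* takes one item of $[d]$ from each user and outputs a multiset of $n$ items. We require the output to be the multiset of inputs, except with probability $1/(150n^2)$.

We ask only for differential obliviousness [14]. For every $H$ with $|H|\ge\rho n$, exchanging the items of two users of $H$ must lead to laws $P\approx Q$ for the view of $U\setminus H$. Perfect and statistical anonymity are special cases.

**Theorem 6.** *For $\rho\le1/2$ and $\delta\le1/100$, every such protocol has private cost $b\ge c\min\{n,d\}-1$, where $c>0$ is an absolute constant.*

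Masking the vectors $e_{J_u}$ as in Algorithm 1, with one block and with no rotation or noise, costs $\tilde O(d)$. The bound is thus tight up to logarithmic factors for $d\le n$. In particular, the short messages of the shuffle model [25] cannot be kept when the users themselves implement the shuffler, unless one assumes an honest majority or a bounded adversary.

*Proof.* We may take $\rho=1/2$ and $n\ge150$. Draw the items uniformly from $[k]$, where $k=\min\{d,\lfloor n/150\rfloor\}$. Fix $H$ with $|H|\ge n/2$, a user $u\in H$ and an event $E$. Exchanging two items preserves the input distribution, so for every $v\in H$,
$$P((J_u,\tau_H)\in E)\le e\,P((J_v,\tau_H)\in E)+\delta.$$
Let $f_j$ be the fraction of $H$ that holds item $j$. Averaging over $v$ bounds the left side by
$$e\,\mathbb E\sum_jf_j\,\mathbf 1\{(j,\tau_H)\in E\}+\delta.$$
We have $f_j\le2/k+(k/4)(f_j-1/k)^2$ and $\operatorname{Var}f_j\le1/(k|H|)$. Therefore
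$$P((J_u,\tau_H)\in E)\le2e\,(P_{J_u}\times P_{\tau_H})(E)+\frac{ek}{2n}+\delta.$$
The last two terms sum to at most $1/50$, so $\tau_H$ $2e$-hides $J_u$. The output histogram has mean squared error at most $2n^2/(150n^2)\le w/75$. Theorem 4 then forces $k\le96e^2(75b+1)$. ∎

## 7 Communication Costs on Both Sides of One Half

Our bounds fail once the honest fraction is a constant above $1/2$. This follows from known techniques [2, 11, 12], as we verify in Appendix B.2.

**Proposition 1.** *Fix $\rho>1/2$. The following can be achieved with unconditional privacy.*

1. *Shuffling, at total cost $\tilde O(1)$.*
2. *Histograms with $d\le n$ and error per count $\tilde O(1/\varepsilon^2)$, at total cost $\tilde O(1)$.*
3. *Averaging with $n\varepsilon^2\le d\le n^2\varepsilon^2$ and error $\tilde O(\alpha^*)$, at total cost $\tilde O(1+n\varepsilon^2)$.*

Together with Corollary 1 and Theorems 1 and 5, this gives the last two rows of Table 1. For scalars, the analysis of [3] shows that a fixed $\rho$ affects only constants. In high dimension, crossing $\rho=1/2$ changes the cost of averaging by a factor that can approach $n$. It changes the cost of histograms and shuffling from polylogarithmic to linear.

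## 8 Conclusion

Without an honest majority or a computational assumption, masking every coordinate as GOPA does is essentially the cheapest way to match a trusted curator. Public subsampling is an optimal way to trade accuracy for bandwidth over a wide range of parameters.

Two cases remain open. For interactive averaging with $d\gg n\varepsilon^2$ and $b\ll d\sqrt{\alpha^*}$, Theorems 1 and 2 do not match. We expect the bound of Theorem 3 to hold there, but we have not proved it. For private histograms, Theorem 5 does not cover $\rho=1/2$ exactly. It would also be useful to know the weakest computational assumption that restores the curator's bandwidth.

## Appendix A Proofs for Section 5

### A.1 Proof of Lemma 2

Let $p,q$ be densities of $P,Q$ with respect to a common measure. Let $\tilde p$ be $p$ truncated to $[e^{-\varepsilon}q,e^\varepsilon q]$. Then
$$p-q=(\tilde p-q)+(p-e^\varepsilon q)_+-(e^{-\varepsilon}q-p)_+ .$$
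The first term is at most $2\varepsilon q$ in absolute value. The second has mass at most $\delta$ and is at most $p$. The third has mass at most $\delta$ and is at most $q$. By Cauchy–Schwarz, their integrals against $|f|$ are at most $2\varepsilon\|f\|_Q$, $\sqrt\delta\|f\|_P$ and $\sqrt\delta\|f\|_Q$. Finally, $\sqrt\delta\le\varepsilon$. ∎

### A.2 Proof of Lemma 3

Let $Z_s=\sqrt s\,\theta+G$ and $m_V(s)=\mathbb E|\theta-\mathbb E[\theta\mid V,Z_s]|^2$. We use two standard identities for Gaussian channels, applied conditionally on $V$ or $V'$:
$$I(\theta;Z_t\mid V)=\frac12\int_0^tm_V(s)\,ds,\qquad m_V'(s)=-\mathbb E\|\operatorname{Cov}(\theta\mid V,Z_s)\|_F^2 .$$
The first is due to [26]. For the second, see [17, 18].

Put $t=r^{-2}$. By orthogonality, the left side of (a) equals
$$r^2\int_0^t(m_V-m_{V'})\,ds=2r^2\big(I(\theta;Z_t\mid V)-I(\theta;Z_t\mid V')\big).$$
Since $Z_t$ is independent of $V'$ given $\theta$, the difference in parentheses equals $I(Z_t;V'\mid V)$. By data processing, this is at most $I(\theta;V'\mid V)$.

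The left side of (b) equals $r^2(m_{V'}(0)-m_{V'}(t))$, which is at most $r^2\,\mathbb E|\theta|^2\le r^4d$. ∎

### A.3 Proof of Lemma 4

The map $\eta(y)=y-\operatorname{clip}(y)$ is odd and $1$-Lipschitz, and it vanishes on the ball of radius $11\sqrt d$. Given $\theta$, the bias of $\operatorname{clip}(y_u)$ therefore has norm
$$\big|\mathbb E[\eta(\theta+g_u)-\eta(g_u)]\big|\le|\theta|\,P(|g_u|>10\sqrt d)\le r\sqrt d/100.$$
Its total variance is at most $d$, because $\operatorname{clip}$ is $1$-Lipschitz. Since $|S|\ge n/2$,
$$\|\hat\theta-\theta\|\le\sqrt d\,\big(22\sqrt\alpha+\sqrt{2/n}+r/100\big)\le r\sqrt d/10 .$$

For the second claim, let $\mu$ be the prior density of $\theta$. Its Fisher information is $\pi^2/r^2$ per coordinate. Given $s$, let $p$ be the joint density of $\theta$, $(y_u)_{u\in S}$ and $\sqrt s\,\theta+G$. Then
$$\nabla_\theta\log p=\nabla\log\mu(\theta)+\sqrt s\,G+\sum_{u\in S}g_u .$$
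The vector $\Psi$ is a function of the $y_u$, of $Z$ and of independent coins. Also, $\mu$ vanishes on the boundary of the cube. Integration by parts in $\theta$ thus gives
$$\mathbb E\langle\Psi-\theta,\nabla_\theta\log p\rangle=d.$$
The vector $\nabla\log\mu(\theta)+\sqrt s\,G$ has second moment at most $(\pi^2+1)d/r^2$. By Cauchy–Schwarz, it contributes less than $d/2$ to the left side. Since $\mathbb E\langle g_u,\theta\rangle=0$, the claim follows. ∎

### A.4 Proof of Lemma 7

Let $\Pi$ consist of the board and all private messages, and put $w_u=\mathbb E[g_u\mid\Pi,\theta]$ for $u\in S$. We apply Lemma 1 to the partition into single users, conditionally on $\theta$. It shows that the $g_u$ are independent given $(\Pi,\theta)$, and that $w_u$ is a function of the board, $\theta$ and $K_u$. Hence
$$\Big\|\sum_uw_u\Big\|^2=\Big\|\sum_ug_u\Big\|^2-\sum_u\|g_u-w_u\|^2=\sum_u\|w_u\|^2 .$$
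Lemma 4 gives $d/2\le\mathbb E\langle\sum_uw_u,\hat\theta-\theta\rangle$. By Cauchy–Schwarz,
$$\sum_u\|w_u\|^2\ge25d/r^2.\tag{3}$$

Fix $u$. Given the board and $\theta$, write $w(\xi)$ and $\ell(\xi)$ for the values of $w_u$ and $\ell_u$ when $K_u=\xi$, with $w(\xi)=0$ where it is undefined. Let
$$\Phi=\sum_\xi2^{-\ell(\xi)}\exp\big(\langle g_u,w(\xi)\rangle-|w(\xi)|^2/2\big),\qquad f=(\log\Phi)_+ .$$
Keeping only the term $\xi=K_u$ shows that $\mathbb Ef\ge\|w_u\|^2/2-b_u$. Kraft's inequality gives $f\le|g_u|^2/2$, so $\|f\|\le d$.

Let $P$ be the law of $(\text{board},\theta,g_u)$. Let $Q$ be its law when $g_u$ is replaced by an independent copy. As in Lemma 5, $P\approx Q$. Kraft's inequality also gives $\mathbb E_Q\Phi\le1$, so $Q(f>t)\le e^{-t}$. Hence $\mathbb E_Qf\le1$ and $\|f\|_Q\le\sqrt2$, and Lemma 2 yields $\mathbb Ef\le7$.

Thus $\sum_u\|w_u\|^2\le2nb+14n\le16nb$. Together with (3), this proves the lemma. ∎

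## Appendix B Proofs of the Upper Bounds

In this appendix, $C$ is a sufficiently large constant.

### B.1 Proof of Theorem 1

*Parameters.* If $d/k>n$, the output $0$ meets the error bound. This case does not arise when $d\le n\varepsilon^2$. Otherwise, round $d$ and $k$ up to powers of two. Then enlarge $k$ by a factor $O(\Lambda/\rho)$, but not beyond $d$, so that $L=1$ or $h\ge C\Lambda$.

Coordinates are truncated to $[-a,a]$, where $a^2=C\Lambda/d$. The noise has variance $\sigma^2=Ca^2k\Lambda/(\varepsilon^2h)$ per coordinate. Values are rounded down to multiples of $\psi=e^{-C\Lambda}$. The modulus is
$$M=\big\lceil4n(a+\sigma\sqrt{C\Lambda}+\psi)/\psi\big\rceil,$$
and sums are decoded in the interval centered at zero.

*Cost.* We have $\log M=O(\Lambda)$, and the expected degree is $O(\Lambda/\rho)$. The total cost is therefore $\tilde O(k)$.

*Privacy.* Fix $H$. With probability at least $1-\delta/4$, every block has at least $h$ honest users and they induce a connected graph. This follows from a Chernoff bound and a union bound over cuts. Condition on such public coins.

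The masks on a spanning tree make the honest posts of a block uniform, subject to their sum. The view can thus be simulated from the coalition's own data and from the sum of the rounded honest vectors in each block.

Consider the block of the user whose input changes. Condition on the noise of all its honest users but one. The sum of the rounded vectors is then the rounding of a Gaussian vector. Its mean differs by at most $n\psi\sqrt k$ from the mean we would get by rounding only once, after summing. The two versions are within total variation distance $n\psi\sqrt k/\sigma\le\delta/10$.

The version that rounds once post-processes a Gaussian mechanism with sensitivity $2a\sqrt k$ and variance at least $h\sigma^2$. It is $(\varepsilon,\delta/4)$-DP by [1, Theorem A.1]. The additive terms sum to $\delta/4+\delta/4+(1+e)\delta/10<\delta$.

*Error.* By Hoeffding's inequality and Gaussian tails, truncation or wrap-around occurs with probability $e^{-\Omega(C\Lambda)}$. The output is always polynomially bounded, so these events and the rounding contribute negligibly.

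In their absence, let $P_u$ be the projection on the block of $u$. Given $D$ and the partition, the vectors $LP_uWDx_u$ are independent, with mean $WDx_u$ and variance at most $L-1$. The error is therefore at most
$$\frac{L-1}n+\frac{L^2k\sigma^2}n=\frac{L-1}n+\tilde O(L\alpha^*).$$

For histograms, user $u$ contributes $L(DW^\top P_uWD)_{j,J_u}$ to count $j$. This equals $1$ if $J_u=j$. Otherwise, up to sign, it is the mean of $k$ entries drawn without replacement from a balanced $\pm1$ vector. In that case it has second moment at most $1/k$, and mean zero given $D$ and the partition. Sampling thus adds at most $n/k$ to the error per count. The noise adds $Ln\sigma^2=\tilde O(L/\varepsilon^2)$, which is $\tilde O(n/k)$ when $d\le n\varepsilon^2$. ∎

### B.2 Proof of Proposition 1

Public coins select a committee of $O(\Lambda/(2\rho-1)^2)$ users. It has an honest majority except with probability $\delta/4$. All users secret-share their reports to it. By [11], such a committee evaluates a randomized Boolean circuit with perfect privacy, using $\tilde O(1)$ bits per gate. The total cost is thus $\tilde O(\text{circuit size}/n)$.

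A sorting network shuffles the items with $\tilde O(n)$ gates, which proves the first claim.

Given $m$ pairs (index, value), the $d$ totals by index can be computed with $\tilde O(m+d)$ gates. We append one marker per index, sort, accumulate within each run, and sort again to collect the markers. Discrete Laplace noise takes $\tilde O(1)$ gates per total, up to a negligible statistical error [27]. This proves the second claim.

For the third claim we use the secret subsampling of [2]. Users rotate and truncate all their coordinates as in Appendix B.1. Each user privately keeps each coordinate with probability $p=n\varepsilon^2/d$ and rounds it without bias to $\pm a$. It reports the indices and signs, padded or cut to a fixed length $\tilde O(1+pd)$. Cutting has negligible probability.

The circuit adds discrete Laplace noise of scale $t=Cp\sqrt{d\Lambda}/\varepsilon$ to each total of signs. Since $d\le n^2\varepsilon^2$, we have $t\ge2$. Each coordinate is then $O(p/t)$-DP, and advanced composition [1, Theorem 3.20] gives $(\varepsilon,\delta/4)$-DP.

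We rescale the totals by $a/(np)$ and rotate back. Up to negligible terms, the error is at most
$$\frac{da^2(np+2t^2)}{(np)^2}=\tilde O(\alpha^*).$$
The circuit has $\tilde O(n+n^2\varepsilon^2)$ gates, which gives the stated cost. ∎
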